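\documentclass[a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\Lag}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global Linear Convergence of Low-Rank ADMM Splitting\\ for Semidefinite Programming without LICQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the low-rank ADMM splitting method (LRADMM) of Han et al.\ for semidefinite programming. Their main theorem gives an $\epsilon$-KKT point of a penalized nonconvex problem in $O(1/\epsilon)$ iterations. It assumes a nearly feasible start and the linear independence constraint qualification (LICQ). We remove both assumptions and strengthen the conclusion. Preceded by finitely many of its own primal sweeps with a frozen multiplier and a large penalty, LRADMM converges \emph{linearly} to a \emph{globally optimal} primal--dual pair from almost every start. For linear SDPs this holds for every strictly feasible system of $m$ constraints, almost every cost for which a solution exists, and every rank with $r(r+1)/2>m$. Under LICQ and the original initialization, the first phase can be omitted. The splitting penalty is independent of the accuracy, and we determine its sharp threshold. The main tool is an energy that counts twice the part of the multiplier which the factor does not determine. It yields a linear rate even at limits where the augmented Lagrangian has no \L{}ojasiewicz exponent below $2/3$.
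\end{abstract}

\noindent{\bf Keywords:} semidefinite programming, ADMM, Burer--Monteiro factorization, linear convergence, degenerate constraints

\section{Introduction}
This paper concerns the semidefinite program (SDP)
\begin{equation}\label{sdp}
\min_{X\in\Sn}\ f(X)\quad\text{s.t.}\quad \A(X)=b,\quad X\succeq0,
\end{equation}
where $\A(X)=(\ip{A_i}{X})_{i=1}^m$ with $A_i\in\Sn$, and $f:\Sn\to\R$ is convex and real analytic. The principal case is the linear SDP, $f(X)=\ip CX$.

Convex first-order methods for linear SDPs have a well-developed rate theory. Under strict complementarity, ADMM and related splittings converge linearly near a solution \cite{KJY,DLY26}, and a log-determinant primal--dual method does so globally \cite{DY}. These methods work with full $n\times n$ matrices.

The factorization $X=UU^\top$, $U\in\R^{n\times r}$, of Burer and Monteiro \cite{BM} reduces storage at the price of convexity. If $r(r+1)/2>m$, its second-order critical points are optimal for almost every cost \cite{BVB,BBJN,Cif}. Guarantees for algorithms have required more. Cifuentes and Moitra \cite{CM} obtain smoothed polynomial bounds under a quantitative LICQ. Li et al.\ \cite{LLGY} prove that accumulation points of an augmented Lagrangian method are optimal, given a constant rank condition, bounded multipliers and second-order inner solves. Ding, Lu and Yang \cite{DLY25} prove a linear rate for the augmented Lagrangian subproblems near a strictly complementary solution. Chen and Goulart \cite{CG} analyze a factorized ADMM for diagonal constraints.

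Han et al.\ \cite{Han} write $X=UV^\top$, add the penalty $\frac\gamma2\|U-V\|^2$, and apply ADMM with parameter $\rho$. The resulting method, LRADMM, is the core of their solver LoRADS. Their Theorem~2 shows convergence to a KKT point of the penalized problem, with complexity $O(1/\epsilon)$. It requires LICQ on a compact level set, a nearly feasible start and a large $\rho$, and it does not assert that the limit solves \eqref{sdp}. Their linear rate (Theorem~3) assumes a \L{}ojasiewicz exponent of at most $1/2$. Their passage to the symmetric factorization (Theorem~1) takes $\gamma=\Omega(\epsilon^{-1/2})$. LICQ forces $m\le nr$, so it fails, for example, in their matrix completion experiment with $n=3000$, $r=27$ and $m=930328$.

We make three contributions. They assume that \eqref{sdp} has a strictly complementary solution satisfying a second-order condition, which is true generically.

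First, we prove a local theorem that needs no constraint qualification and holds for every $\rho>0$ (Theorem~\ref{thm:local}). If $r$ exceeds the rank of the solution, LRADMM converges linearly to an optimal pair from almost every start near the optimal set. This includes starts near multipliers that are not strictly complementary. The penalty $\gamma$ need only exceed half the least spectral norm of an optimal dual slack, and this threshold is sharp.

Second, we treat LRADMM with the initialization of \cite{Han} and LICQ at feasible points. For generic data, $r$ as in Proposition~\ref{prop:generic} and large fixed penalties, almost every such start leads to a global optimum at a linear rate (Theorem~\ref{thm:single}).

Third, our main result (Theorem~\ref{thm:global}) reaches the same conclusion with neither LICQ nor a special initialization. Like LoRADS, the method has two phases. Both use the same two strongly convex subproblems, with no eigenvalue computations or rank updates. The complexity is $O(\log(1/\epsilon))$, with constants depending on the instance and the start.

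The closest work on the local geometry is by Ding \cite{Ding}. For linear SDPs he shows, without LICQ, that the overparameterized augmented Lagrangian grows quadratically at a maximum-rank dual slack exactly when strict complementarity holds. A version of that growth bound is one step in our Lemma~\ref{lem:energy}. It does not by itself control ADMM, because the multiplier moves at every step and can approach optimal multipliers where quadratic growth fails. We know of no earlier result that gives global linear convergence of a factorized method on this class of SDPs without a constraint qualification on the factorization.

Section~\ref{sec:setup} describes the problem and the algorithm. Section~\ref{sec:conv} analyzes LRADMM, Section~\ref{sec:two} treats the two-phase method, and Section~\ref{sec:end} concludes. Proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notations.} We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. A map defined on $\Sn$ acts on $X\in\R^{n\times n}$ through $(X+X^\top)/2$. The dual slack and the residual are
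\[
S(X,\lambda)=\nabla f(X)+\A^*(\lambda)\in\Sn,\qquad R(U,V)=\A(UV^\top)-b.
\]
Convergence is \emph{linear} if the distance to the limit is $O(\theta^k)$ for some $\theta<1$. ``Almost every'' refers to Lebesgue measure.

\section{The Bilinear Formulation and the ADMM Iteration}\label{sec:setup}
\subsection{The Penalized Problem and the Assumptions}
The problem introduced in \cite{Han} is
\begin{equation}\label{pen}
\min_{U,V\in\R^{n\times r}}\ f(UV^\top)+\frac\gamma2\|U-V\|^2\quad\text{s.t.}\quad R(U,V)=0.
\end{equation}
Put $P=(U+V)/2$ and $Q=(U-V)/2$. The symmetric part of $UV^\top$ is $PP^\top-QQ^\top$. Stationarity of the Lagrangian of \eqref{pen} at a multiplier $y$ is equivalent to
\begin{equation}\label{stat}
SP=0,\qquad SQ=2\gamma Q,\qquad\text{where } S=S(UV^\top,y).
\end{equation}

\begin{assumption}\label{as:sc}
Problem \eqref{sdp} has a solution $X^*$, of rank $s$, such that:
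\begin{itemize}
\item[(i)] for some $\lambda^\circ$, the slack $S^\circ=S(X^*,\lambda^\circ)$ satisfies $S^\circ\succeq0$ and $\ker S^\circ=\range X^*$;
\item[(ii)] if $\Delta\in\Sn$, $\range\Delta\subseteq\range X^*$, $\A(\Delta)=0$ and $\nabla^2f(X^*)[\Delta]=0$, then $\Delta=0$.
\end{itemize}
\end{assumption}
The solution is then unique, since its difference from another solution would violate (ii). For linear $f$, the assumption amounts to strict complementarity and primal uniqueness. The multiplier need not be unique. For $r\ge s$ define
\begin{gather*}
\gamma^*=\tfrac12\min\{\|S(X^*,\lambda)\|_2:\ S(X^*,\lambda)\succeq0,\ S(X^*,\lambda)X^*=0\},\\
\Z=\{Z\in\R^{n\times r}:ZZ^\top=X^*\},\\
\W^*=\{(Z,\lambda):\ Z\in\Z,\ S(X^*,\lambda)Z=0,\ 0\preceq S(X^*,\lambda)\preceq2\gamma I\}.
\end{gather*}
Every point of $\W^*$ gives an optimal primal--dual pair of \eqref{sdp}. When $\gamma>\gamma^*$, we choose $\lambda^\circ$ with $\|S^\circ\|_2<2\gamma$. This is possible by taking a convex combination with a multiplier that attains $\gamma^*$.

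The global results also need a condition on the rank.
\begin{assumption}\label{as:rank}
The number $\gamma$ is not an eigenvalue of $\nabla f(0)$. No matrix $S(X,\lambda)$ has $0$ or $2\gamma$ as an eigenvalue of multiplicity at least $r$.
\end{assumption}

Both assumptions are generic. The dimension count behind part (ii) below is that of \cite{BVB,BBJN}.
\begin{proposition}\label{prop:generic}
Fix $\A$, $b$ and a convex analytic $f_0$, and let $f=f_0+\ip C\cdot$. Let $m_f$ be the dimension of the affine hull of $\nabla f_0(\Sn)$, so that $m_f=0$ for linear SDPs.
\begin{itemize}
\item[(i)] If some $X\succ0$ is feasible, Assumption~\ref{as:sc} holds for almost every $C$ for which \eqref{sdp} has a solution.
\item[(ii)] If $r(r+1)/2>m+m_f$, then for almost every $C$, Assumption~\ref{as:rank} holds for all but finitely many $\gamma$. If $r>n$, this is true for every $C$.
\end{itemize}
\end{proposition}

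LICQ at $U$ means that $\nu\mapsto\A^*(\nu)U$ is injective. It is \emph{not} generic in $C$. For example, take $n=3$, a linear cost with $C_{22},C_{33}>0$, and the constraints
\begin{equation}\label{example}
X_{11}=1,\qquad X_{12}=X_{13}=X_{23}=0.
\end{equation}
Then $X^*=e_1e_1^\top$ and Assumption~\ref{as:sc} holds, but the last constraint has zero gradient on $\Z$. Its optimal multipliers fill an interval whose endpoints are not strictly complementary.

Finite penalties on $U-V$ are known to be exact in related models \cite{HK,YWZL}. The form we need is expressed through
\[
\Theta(U,V)=f(UV^\top)+\frac\gamma2\|U-V\|^2+\ip{\lambda^\circ}{R(U,V)}-f(X^*).
\]
\begin{lemma}\label{lem:exact}
Suppose Assumption~\ref{as:sc} holds, $r\ge s$ and $\gamma>\gamma^*$.
\begin{itemize}
\item[(i)] We have $\Theta\ge0$. The function $\Theta+\|R\|^2$ has compact sublevel sets and vanishes exactly when $U=V\in\Z$.
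\item[(ii)] If $(U,V,y)$ satisfies \eqref{stat} with $S\succeq0$, then $\Theta(U,V)+\ip{y-\lambda^\circ}{R(U,V)}\le0$.
\end{itemize}
\end{lemma}

\subsection{The ADMM Iteration}
The augmented Lagrangian of \eqref{pen} is
\[
\Lag_\rho(U,V,\lambda)=f(UV^\top)+\frac\gamma2\|U-V\|^2+\ip\lambda{R(U,V)}+\frac\rho2\|R(U,V)\|^2.
\]
\begin{quote}
{\bf Algorithm 1} (LRADMM \cite{Han}). For $k=0,1,\dots$, set
\begin{align*}
U^{k+1}&=\argmin_U\Lag_\rho(U,V^k,\lambda^k),\\
V^{k+1}&=\argmin_V\Lag_\rho(U^{k+1},V,\lambda^k),\\
\lambda^{k+1}&=\lambda^k+\rho R(U^{k+1},V^{k+1}).
\end{align*}
\end{quote}
We call the first two updates a \emph{sweep}. Writing a superscript $+$ for the next iterate, their optimality conditions are
\begin{equation}\label{update}
\begin{split}
U^+&=V-\gamma^{-1}S\big(U^+V^\top,\ \lambda+\rho R(U^+,V)\big)V,\\
V^+&=U^+-\gamma^{-1}S\big(U^+(V^+)^\top,\ \lambda^+\big)U^+.
\end{split}
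\end{equation}
Both subproblems are $\gamma$-strongly convex. By the implicit function theorem, $U^+$ and the iteration map $\Psi_\rho:z\mapsto z^+$ are analytic functions of the state $z=(V,\lambda)$.

\section{Convergence Analysis of LRADMM}\label{sec:conv}
\subsection{A Descent Property without LICQ}
The proof in \cite{Han} uses LICQ to bound each dual step by the primal steps, so that $\Lag_\rho$ decreases. We use a different merit function. Replacing $f$, $(\A,b)$ and $\lambda$ by $f/\gamma$, $\sqrt{\rho/\gamma}\,(\A,b)$ and $\lambda/\sqrt{\rho\gamma}$ leaves the primal iterates unchanged. In this subsection we may therefore take $\rho=\gamma=1$.

Fix $\bar z=(\bar Z,\bar\lambda)\in\W^*$ and put $T=I-S(X^*,\bar\lambda)$, so that $\|T\|_2\le1$. The failure of LICQ is measured by the subspace
\[
N=\{\nu\in\R^m:\A^*(\nu)X^*=0\},
\]
with orthogonal projector $\Pi$. The set $\Z$ is an orbit of the orthogonal group, hence a compact smooth manifold. By \eqref{update}, the manifold $\Z\times(\bar\lambda+N)$ consists of fixed points. For $z=(V,\lambda)$ near $\bar z$, denote the nearest point of this manifold and the distance to it by
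\[
\pi(z)=\big(Z,\ \bar\lambda+\Pi(\lambda-\bar\lambda)\big),\qquad t(z)=\|z-\pi(z)\|.
\]
Let $\B=\nabla^2f(X^*)^{1/2}$, an operator on $\Sn$, and let $\M(X)=(\A(X),\B(X))$. Define the symmetric nonnegative form
\[
q(U,V)=\|U\|^2+\|V\|^2-2\ip{TU}V=\|U-TV\|^2+\|(I-T^2)^{1/2}V\|^2.
\]
Our energy and its dissipation are
\begin{align*}
E(z)&=\|V-Z\|^2+\|\M(ZV^\top-X^*)\|^2+\|\lambda-\bar\lambda\|^2+\|\Pi(\lambda-\bar\lambda)\|^2,\\
D(z)&=q(U^+,V)+q(U^+,V^+)+\|\M(U^+V^\top-X^*)\|^2+\|\B(U^+(V^+)^\top-X^*)\|^2.
\end{align*}
The first three terms of $E$ adapt the usual energy of convex two-block ADMM with a coupled objective (cf.\ \cite{CLLY}). The fourth counts the $N$-component of the multiplier a second time. It cancels the one cubic error term that $D$ cannot absorb.

\begin{lemma}\label{lem:energy}
Suppose Assumption~\ref{as:sc} holds, $r\ge s$ and $\gamma>\gamma^*$. There is $\kappa>0$ such that, for all $z$ in a neighborhood of $\bar z$,
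\begin{itemize}
\item[(i)] $\|z^+-z\|^2\le\kappa D(z)$ and $\|\pi(z^+)-\pi(z)\|\le\kappa\,t(z)^2$;
\item[(ii)] $|E(z^+)-E(z)+D(z)|\le\frac12D(z)+\kappa E(z)\,t(z)^2$;
\item[(iii)] $t(z^+)^2\le\kappa\big(D(z)+\ip{\lambda^\circ-\bar\lambda}{\lambda^+-\lambda}\big)$.
\end{itemize}
\end{lemma}
If $\bar\lambda$ is not strictly complementary, $D$ need not control $t^2$. Part (iii) supplies the missing control from $\lambda^\circ$, which may be far from the iterates. Its last term telescopes, and this makes the errors in (ii) summable.

\subsection{Convergence to Optimality and the Linear Rate}
The next lemma applies the saddle avoidance principle of \cite{Lee} to the primal--dual map $\Psi_\rho$.
\begin{lemma}\label{lem:avoid}
Let $\rho>0$, and suppose $\gamma$ is not an eigenvalue of $\nabla f(0)$. For almost every $z^0$ the following holds. If $(U^k,V^k,\lambda^k)\to(Z,Z,\bar\lambda)$ and $\rank Z<r$, then $0\preceq S(ZZ^\top,\bar\lambda)\preceq2\gamma I$. In particular, $(ZZ^\top,\bar\lambda)$ is an optimal pair of \eqref{sdp}.
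\end{lemma}

\begin{theorem}\label{thm:local}
Suppose Assumption~\ref{as:sc} holds. Let $r\ge s$, $\gamma>\gamma^*$ and $\rho>0$.
\begin{itemize}
\item[(i)] There is an open set $\mathcal O\supseteq\W^*$ such that, for every $z^0\in\mathcal O$, Algorithm~1 converges to a point $(Z,Z,\lambda)$ with $Z\in\Z$.
\item[(ii)] Every trajectory $z^k$ that converges to a point of $\W^*$ converges linearly.
\item[(iii)] If $r>s$ and $\gamma$ is not an eigenvalue of $\nabla f(0)$, then for almost every $z^0\in\mathcal O$ the trajectory converges linearly to a point of $\W^*$.
\end{itemize}
\end{theorem}

Part (ii) cannot be obtained from \cite[Theorem~3]{Han}. Suppose $r>s$ and $(Z,\bar\lambda)\in\W^*$ is not strictly complementary. Choose $\xi\in\ker S(X^*,\bar\lambda)$ outside $\range X^*$ and a unit vector $a\in\ker Z$. Along the curve $U=V=Z+\varepsilon\xi a^\top$, $\lambda=\bar\lambda+\varepsilon(\lambda^\circ-\bar\lambda)$, we have $UV^\top=X^*+\varepsilon^2\xi\xi^\top$, and hence
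\[
\Lag_\rho-f(X^*)=\varepsilon^3\,\xi^\top S^\circ\xi+O(\varepsilon^4),\qquad \nabla\Lag_\rho=O(\varepsilon^2).
\]
Every \L{}ojasiewicz exponent at this point is therefore at least $2/3$. For such exponents, that theorem gives at best the rate $O(1/k)$.

Neither the threshold $\gamma^*$ nor the existence of a strictly complementary pair can be dispensed with.
\begin{proposition}\label{prop:sharp}
Let $\rho>0$, and suppose $\gamma$ is not an eigenvalue of $\nabla f(0)$. For almost every $z^0$:
\begin{itemize}
\item[(i)] if Assumption~\ref{as:sc} holds, $r>s$ and $\gamma<\gamma^*$, then Algorithm~1 does not converge to any $(Z,Z,\bar\lambda)$ with $Z\in\Z$;
\item[(ii)] if $r>n$ and Algorithm~1 converges linearly to $(Z,Z,\bar\lambda)$, then $\bar S=S(ZZ^\top,\bar\lambda)$ satisfies $0\preceq\bar S\prec2\gamma I$ and $\ker\bar S=\range Z$.
\end{itemize}
\end{proposition}

We now return to the setting of \cite[Theorem~2]{Han}, with the same algorithm and the same condition on the start.
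\begin{theorem}\label{thm:single}
Suppose Assumption~\ref{as:sc} holds. Let $\beta>f(X^*)$, and suppose LICQ holds at every $U$ with $\A(UU^\top)=b$ and $f(UU^\top)\le\beta$. There is $\gamma_0$ with the following property. If $\gamma\ge\gamma_0$ satisfies Assumption~\ref{as:rank} and $\rho$ is large enough, depending on $\gamma$, then for almost every start with
\[
\Lag_\rho(U^0,V^0,\lambda^0)+\|\lambda^0\|^2/\rho\le\beta,
\]
Algorithm~1 converges linearly to a point $(Z,Z,\bar\lambda)$ with $(Z,\bar\lambda)\in\W^*$.
\end{theorem}

\section{A Two-Phase Approach}\label{sec:two}
LoRADS starts LRADMM from the output of a Burer--Monteiro augmented Lagrangian method and rescales $\rho$ at the switch \cite{Han}. We keep this structure, but use the sweeps of LRADMM in the first phase as well.
\begin{quote}
{\bf Algorithm 2.} Choose $\gamma,\rho,\rho_1>0$, an integer $K\ge1$, and a start $(V^0,\lambda^0)$ with $\|\lambda^0\|\le1$.

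\emph{Phase I.} Perform $K$ sweeps on $\Lag_{\rho_1}(\cdot,\cdot,\lambda^0)$, giving $(U^K,V^K)$.

\emph{Switch.} Set $\lambda^K=\lambda^0+\rho_1R(U^K,V^K)$.

\emph{Phase II.} Run Algorithm~1 with parameter $\rho$ from $(V^K,\lambda^K)$.
\end{quote}

\begin{theorem}\label{thm:global}
Suppose Assumptions~\ref{as:sc} and~\ref{as:rank} hold, $\gamma>\gamma^*$ and $\rho>0$. There is $\bar\rho$, independent of the start, such that the following holds for each $\rho_1\ge\bar\rho$. For almost every start there is $K_0$ such that, for every $K\ge K_0$, Algorithm~2 converges linearly to a point $(Z,Z,\bar\lambda)$ with $(Z,\bar\lambda)\in\W^*$. In particular,
\[
\|V^k(V^k)^\top-X^*\|+\|U^k-V^k\|+\|\lambda^k-\bar\lambda\|\le\epsilon
\]
after $O(\log(1/\epsilon))$ iterations, and no parameter depends on $\epsilon$.
\end{theorem}

Proposition~\ref{prop:generic} then gives a statement whose only constraint qualification is Slater's condition for \eqref{sdp}.
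\begin{corollary}
Suppose $\A(X)=b$ has a positive definite solution and $r(r+1)/2>m$. For almost every $C$ for which the linear SDP has a solution, the conclusion of Theorem~\ref{thm:global} holds for every $\rho>0$ and all but finitely many $\gamma>\gamma^*$.
\end{corollary}

It matters here that Theorem~\ref{thm:local} covers all of $\W^*$. For large $\rho_1$, Phase~I delivers approximately the multiplier in $\W^*$ that is nearest to $\lambda^0$. In example \eqref{example} with $|C_{23}|$ and $\gamma$ large, this multiplier is an endpoint of the optimal interval. An analysis near strictly complementary points alone would not apply to it.

\section{Conclusion}\label{sec:end}
With fixed penalties and a finite first phase, low-rank ADMM splitting solves generic strictly feasible SDPs to global optimality at a linear rate, whether or not the factorized constraints are degenerate. The results concern analytic objectives and exact subproblem solves. The thresholds $\bar\rho$ and $K_0$ and the rate constants are not explicit, so we claim no bound that is polynomial in the dimension. We leave open whether Phase~I can be dropped when LICQ fails.

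\appendix
\section{Complete Proofs}\label{sec:proofs}
Besides textbook results, we use two published facts.
\begin{itemize}
\item[(F1)] \cite[Theorem~3.3]{DL}. For a proper convex function on a Euclidean space, the union of the relative boundaries of its subdifferentials is a null set.
\item[(F2)] \cite[Theorem~2.9]{ABS}. Let $L$ be real analytic and $(x^k)$ bounded. Suppose that, for some $a_1,a_2>0$ and all $k$,
\[
L(x^{k+1})\le L(x^k)-a_1\|x^{k+1}-x^k\|^2,\qquad\|\nabla L(x^{k+1})\|\le a_2\|x^{k+1}-x^k\|.
\]
Then $x^k$ converges to a critical point of $L$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:generic}}
(i) Let $g$ be $f_0$ plus the indicator of the feasible set. A solution $X^*$ satisfies $-C\in\partial g(X^*)$. By Slater's condition,
\[
\partial g(X^*)=\nabla f_0(X^*)+\range\A^*-\{S\succeq0:SX^*=0\}.
\]
By (F1), outside a null set of $C$ the point $-C$ lies in the relative interior of this set. Relative interiors commute with sums of convex sets, so Assumption~\ref{as:sc}(i) follows.

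Next, $X^*\in\partial g^*(-C)$, where $g^*$ is the conjugate. The boundary of $\operatorname{dom}g^*$ is null. By Alexandrov's theorem, for almost every such $C$ there is $\kappa>0$ with
\[
g^*(-C+Y)\le g^*(-C)+\ip{X^*}Y+\kappa\|Y\|^2\quad\text{for small }Y.
\]
Fenchel's inequality with $Y=\Delta/(2\kappa)$ gives $f(X^*+\Delta)\ge f(X^*)+\|\Delta\|^2/(4\kappa)$ whenever $\Delta$ is small and $X^*+\Delta$ is feasible. Now let $\Delta\ne0$ satisfy $\range\Delta\subseteq\range X^*$ and $\A(\Delta)=0$. Both $X^*\pm\varepsilon\Delta$ are feasible for small $\varepsilon$, so $\nabla^2f(X^*)[\Delta,\Delta]>0$. This proves Assumption~\ref{as:sc}(ii).

(ii) The case $r>n$ is trivial, so let $r\le n$. All slacks lie in $\nabla f(0)+\mathcal H$, where $\mathcal H$ is a subspace independent of $C$ with dimension at most $m+m_f$. The symmetric matrices of nullity at least $r$ form a semialgebraic set of codimension $r(r+1)/2$. Its sum with $\mathcal H$ has positive codimension, so it lies in the zero set of a nonzero polynomial $\chi$. For almost every $C$ we have $\chi(\nabla f(0))\neq0$. The polynomial $\gamma\mapsto\chi(\nabla f(0)-2\gamma I)$ then has finitely many roots. Exclude these and the eigenvalues of $\nabla f(0)$. \qed

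\subsection{Proof of Lemma~\ref{lem:exact}}
Let $X=PP^\top-QQ^\top$. Since $\ip{S^\circ}{X^*}=0$,
\[
\Theta=\big[f(X)-f(X^*)-\ip{\nabla f(X^*)}{X-X^*}\big]+\ip{S^\circ}{PP^\top}+\ip{2\gamma I-S^\circ}{QQ^\top}.
\]
All three terms are nonnegative. If $\Theta=0$ and $R=0$, then $Q=0$, and $X$ is feasible with $f(X)=f(X^*)$. Hence $X=X^*$. Regarded as a function of $(PP^\top,QQ^\top)$, the expression $\Theta+\|R\|^2$ extends to a continuous convex function on $\Sn_+\times\Sn_+$. By the same argument its only minimizer there is $(X^*,0)$, so its sublevel sets are bounded. This proves (i).

For (ii), \eqref{stat} gives $\ip SX=-2\gamma\|Q\|^2$, and $\ip S{X^*}\ge0$. By convexity,
\[
f(X^*)\ge f(X)+\ip{S-\A^*(y)}{X^*-X}\ge f(X)+2\gamma\|Q\|^2+\ip yR .
\]
The right side equals $f(X^*)+\Theta+\ip{y-\lambda^\circ}R$. \qed

\medskip
Since $\Lag_\rho=f(X^*)+\Theta+\ip{\lambda-\lambda^\circ}R+\frac\rho2\|R\|^2$, part (i) shows that $\Lag_\rho(\cdot,\cdot,\lambda)$ is coercive for all $\gamma>\gamma^*$, $\rho>0$ and $\lambda$.

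\subsection{Proof of Lemma~\ref{lem:energy}}
Recall that $\rho=\gamma=1$. Write $U=U^+$, and let $Z$ and $Z^+$ be the points of $\Z$ nearest to $V$ and $V^+$. Set
\begin{gather*}
u=U-Z,\qquad v=V-Z,\qquad v^+=V^+-Z,\\
\ell=\lambda-\bar\lambda,\qquad \ell^+=\lambda^+-\bar\lambda,\qquad\sigma=\Pi\ell,\qquad\sigma^+=\Pi\ell^+,\qquad p^+=\ell^+-\sigma^+,\\
e=\M(UV^\top-X^*),\qquad d=(d_1,d_2)=\M(U(V^+)^\top-X^*),\\
c=\M(Zv^\top),\qquad c^+=\M(Z(v^+)^\top),\qquad w=\M(u(V^+-V)^\top).
\end{gather*}
We identify $\nu\in\R^m$ with $(\nu,0)\in\R^m\times\Sn$. Then $\ell^+=\ell+d_1$, and
\[
g:=d-e=\M(U(V^+-V)^\top)=c^+-c+w.
\]
Abbreviate $t(z),E(z),D(z)$ to $t,E,D$, and note that $t^2\le E$. All $O(\cdot)$ bounds are uniform near $\bar z$. The point $\pi(z)$ is fixed and the updates are locally Lipschitz, so $u,v,v^+,e,d=O(t)$. Finally, $\|\A^*(p)Z\|^2=\ip{\A^*(p)^2}{X^*}$ for every $Z\in\Z$. Hence
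\begin{equation}\label{Nperp}
\|p\|=O(\|\A^*(p)Z\|)\qquad(p\perp N,\ Z\in\Z).
\end{equation}

\emph{Step 1: part (i).} We have
\[
V^+-V=(V^+-TU)+T(U-TV)-(I-T^2)V=O(\sqrt D).
\]
Thus $d=e+g=O(\sqrt D)$, which proves the first bound. It also follows that $w=O(t\sqrt D)$.

For every $Y\in\R^{n\times r}$ we have $\Pi\A(ZY^\top)=0$. Therefore
\begin{equation}\label{dsigma}
\sigma^+-\sigma=\Pi\A(u(v^+)^\top)=O(t^2).
\end{equation}
Let $S_1,S_2$ be the two slacks in \eqref{update}. Both equal $S(X^*,\bar\lambda+\sigma)+O(t)$. Let $\xi=Z\Omega$, with $\Omega$ skew-symmetric, be a unit tangent vector to $\Z$ at $Z$. Then $S_i\xi=O(t)$, and $\ip\xi{S_iZ}=0$ because $Z^\top S_iZ$ is symmetric. Since $\ip\xi v=0$,
\[
\ip\xi{v^+}=-\ip\xi{S_1V+S_2U}=-\ip{S_1\xi}v-\ip{S_2\xi}u=O(t^2).
\]
The derivative at $Z$ of the nearest point map is the tangent projector. Hence $Z^+-Z=O(t^2)$, and (i) follows.

\emph{Step 2: an energy identity.} If $\B(\Delta_0)=0$, the nonnegative function $X\mapsto\nabla^2f(X)[\Delta_0,\Delta_0]$ vanishes at $X^*$. Its gradient $\nabla^3f(X^*)[\Delta_0,\Delta_0,\cdot]$ is therefore zero. Splitting $\Delta$ along $\ker\B$ and its orthogonal complement, Taylor's formula gives
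\[
\nabla f(X^*+\Delta)=\nabla f(X^*)+\B^2(\Delta)+O(\|\B(\Delta)\|\|\Delta\|+\|\Delta\|^3).
\]
Since $TZ=Z$, the equations \eqref{update} become
\begin{align}
u-Tv+\M^*(\ell+e)V&=O(t\sqrt D+t^3),\label{eqa}\\
v^+-Tu+\M^*(\ell+d)U&=O(t\sqrt D+t^3).\label{eqb}
\end{align}
For linear $f$ the right sides are zero. Take the inner product of \eqref{eqa} with $2u$ and of \eqref{eqb} with $2v^+$, and add. The terms without $\M^*$ give
\[
q(u,v)+q(u,v^+)+\|v^+\|^2-\|v\|^2,
\]
where $q(u,v)=q(U,V)$ and $q(u,v^+)=q(U,V^+)$. For the other terms, use
\[
\M(uV^\top)=e-c,\qquad \M(U(v^+)^\top)=c+g+\M(uv^\top),
\]
and the following identity, which is checked by substituting $d=e+g$:
\[
2\ip{\ell+e}{e-c}+2\ip{\ell+d}{c+g}=\|\ell+d\|^2-\|\ell\|^2+\|c+g\|^2-\|c\|^2+\|e\|^2.
\]
As $\|\ell+d\|^2=\|\ell^+\|^2+\|d_2\|^2$ and $c+g=c^++w$, we obtain
\begin{equation}\label{identity}
\begin{split}
&\big(\|v^+\|^2+\|c^++w\|^2+\|\ell^+\|^2\big)-\big(\|v\|^2+\|c\|^2+\|\ell\|^2\big)+D\\
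&\qquad=-2\ip{\ell+d}{\M(uv^\top)}+O(t^2\sqrt D+t^4).
\end{split}
\end{equation}

\emph{Step 3: part (ii).} By \eqref{dsigma},
\begin{equation}\label{second}
\|\sigma^+\|^2-\|\sigma\|^2=2\ip{\sigma^+}{\M(uv^\top)+w}+O(t^4).
\end{equation}
Also $\|c^++w\|^2=\|c^+\|^2+O(t^2\sqrt D)$.

The energy $E(z^+)$ is computed with $Z^+$ in place of $Z$. We check that this makes a difference of only $O(t^4)$. Put $Y=Z^+-Z=O(t^2)$. The vector $V^+-Z^+$ is normal to $\Z$ at $Z^+$, and the normal component of the chord $Y$ is $O(\|Y\|^2)$. So $\|V^+-Z^+\|^2=\|v^+\|^2+O(t^4)$. From $Z^+(Z^+)^\top=ZZ^\top$ we get $\M(YZ^\top)=-\frac12\M(YY^\top)$. Hence
\[
\M(Z^+(V^+)^\top-X^*)=c^++\M(Y(v^+)^\top)+\M(YZ^\top)=c^++O(t^3),
\]
and its squared norm is $\|c^+\|^2+O(t^4)$.

Now add \eqref{identity} and \eqref{second}. The terms $\ip{\sigma^+}{\M(uv^\top)}$ cancel, leaving
\[
E(z^+)-E+D=2\ip{\sigma^+}w-2\ip{(p^+,d_2)}{\M(uv^\top)}+O(t^2\sqrt D+t^4).
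\]
We have $\ell^+=O(\sqrt E)$, $d_2=O(\sqrt D)$ and $v^+-Tu=O(\sqrt D)$. Thus \eqref{eqb} gives
\[
\A^*(p^+)Z=\A^*(\ell^+)Z=O(\sqrt D+t\sqrt E),
\]
and \eqref{Nperp} gives the same bound for $p^+$. Using $t\le\sqrt E$, we conclude that
\[
E(z^+)-E+D=O\big(t\sqrt{ED}+Et^2\big).
\]
Young's inequality proves (ii).

\emph{Step 4: part (iii).} Define $q^\circ$ like $q$, with $I-S^\circ$ in place of $T$. Put $\varepsilon^2=D+q^\circ(U,V^+)$. With $P,Q=(U\pm V^+)/2$,
\[
q^\circ(U,V^+)=2\ip{S^\circ}{PP^\top}+2\ip{2I-S^\circ}{QQ^\top}.
\]
Let $W$ be obtained by projecting the columns of $V^+$ onto $\range X^*=\ker S^\circ$. Since $0\preceq S^\circ\prec2I$, both $U$ and $V^+$ equal $W+O(\varepsilon)$. Hence $\M(WW^\top-X^*)=d+O(\varepsilon)=O(\varepsilon)$. By Assumption~\ref{as:sc}(ii), $WW^\top-X^*=O(\varepsilon)$.

The matrix $W$ is close to $\bar Z$, so it has rank $s$. Write $W=(WW^\top)^{1/2}H$, where $HH^\top$ is the projector onto $\range X^*$. The matrix square root is smooth on the positive definite operators of that subspace. Therefore $(X^*)^{1/2}H\in\Z$ lies within $O(\varepsilon)$ of $W$. It follows that $U$ and $V^+$ equal $Z^++O(\varepsilon)$. The second equation in \eqref{update} now gives
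\[
\A^*(p^+)Z^+=S(X^*,\lambda^+)Z^+=O(\varepsilon).
\]
By \eqref{Nperp}, $t(z^+)^2=\|V^+-Z^+\|^2+\|p^+\|^2=O(\varepsilon^2)$.

Finally, $\nu=\lambda^\circ-\bar\lambda$ lies in $N$, so $\ip\nu b=\ip{\A^*(\nu)}{X^*}=0$. Therefore
\[
q^\circ(U,V^+)-q(U,V^+)=2\ip\nu{\A(U(V^+)^\top)}=2\ip\nu{\lambda^+-\lambda}.
\]
Thus $\varepsilon^2\le2D+2\ip\nu{\lambda^+-\lambda}$, which proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:avoid}}
We first prove a standard principle in the form needed for maps that may not be invertible.
\begin{itemize}
\item[(P)] Let $\Phi$ be an analytic self-map of a Euclidean space whose Jacobian is nonsingular somewhere. Then preimages of null sets are null. Moreover, almost no orbit converges to a fixed point at which the Jacobian has spectral radius greater than one.
\end{itemize}
The Jacobian determinant vanishes only on a null set, and elsewhere $\Phi$ is a local diffeomorphism. This gives the first claim.

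For the second, let $J$ be the Jacobian at such a fixed point. Decompose $x=x_u+x_c$ along the spectral subspaces for moduli $>1$ and $\le1$. Choose norms on them with $\|Jx_u\|\ge\alpha\|x_u\|$ and $\|Jx_c\|\le\alpha'\|x_c\|$, where $\alpha>\alpha'>1$, and use their maximum on the whole space. On a small ball around the fixed point, $\Phi-J$ is $\eta$-Lipschitz with $\alpha-\eta>\alpha'+\eta$. Let $\delta\ne0$ be the difference of two points whose orbits stay in the ball. If $\|\delta_u\|\ge\|\delta_c\|$, this inequality persists and $\|\delta_u\|$ grows by a factor of at least $\alpha-\eta$ at each step, which is impossible. So the points whose orbits stay in the ball lie on a Lipschitz graph over a proper subspace, a null set. Countably many such balls cover all these fixed points. Taking iterated preimages proves (P).

Now consider $\Psi_\rho$. If $V=0$, then $U^+=V^+=0$ and $\lambda^+=\lambda-\rho b$. By \eqref{update}, the Jacobian at $(0,\rho b)$ is block triangular. Its diagonal blocks are $Y\mapsto(I-\nabla f(0)/\gamma)^2Y$ and the identity. It is nonsingular, so (P) applies.

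A limit $(Z,Z,\bar\lambda)$ gives a fixed point, with $\A(ZZ^\top)=b$ and $\bar SZ=0$ for $\bar S=S(ZZ^\top,\bar\lambda)$. Take $a\ne0$ with $Za=0$ and an eigenvector $\bar S\xi=\mu\xi$. Perturbing either factor along $\xi a^\top$ does not change their product to first order. Differentiating \eqref{update} thus shows that $(\xi a^\top,0)$ is an eigenvector of the Jacobian, with eigenvalue $(1-\mu/\gamma)^2$. By (P), for almost every start all eigenvalues $\mu$ lie in $[0,2\gamma]$. The KKT conditions of the convex problem \eqref{sdp} then hold. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
Normalize $\rho=\gamma=1$, fix $\bar z\in\W^*$, and write $E_k,D_k,t_k$ for the values at $z^k$.

(i) Suppose that $z^0,\dots,z^k$ lie in the neighborhood of Lemma~\ref{lem:energy} and that $\sum_{j\le k}t_j^2\le1$. Part (ii) of that lemma gives $E_{j+1}+\frac12D_j\le(1+\kappa t_j^2)E_j$. Hence
\[
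E_j\le \exp(\kappa)E_0\quad(j\le k+1),\qquad\sum_{j\le k}D_j=O(E_0).
\]
Summing part (iii), and then using part (i), we get
\begin{gather*}
\sum_{j\le k+1}t_j^2\le t_0^2+\kappa\sum_{j\le k}D_j+\kappa\ip{\lambda^\circ-\bar\lambda}{\lambda^{k+1}-\lambda^0}=O(\sqrt{E_0}),\\
\|z^{k+1}-z^0\|\le t_{k+1}+\kappa\sum_{j\le k}t_j^2+t_0=O(\sqrt{E_0}).
\end{gather*}
The constants do not depend on $k$, and $E_0=O(\|z^0-\bar z\|^2)$. If $z^0$ lies in a small enough open ball around $\bar z$, the hypotheses therefore hold for all $k$ by induction. Then $\sum t_k^2<\infty$, so $\pi(z^k)$ converges and $t_k\to0$. Thus $z^k$ converges to a point of $\Z\times(\bar\lambda+N)$, and by continuity $U^k$ has the same limit as $V^k$. Let $\mathcal O$ be the union of these balls over $\bar z\in\W^*$.

(ii) Take $\bar z$ to be the limit. For large $k$, the preceding bounds apply with $z^k$ as the start. They give
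\begin{equation}\label{tail}
\sup_{j\ge k}E_j=O(E_k),\qquad\sum_{j\ge k}t_j^2\to0,\qquad\|z^k-\bar z\|=O(\sqrt{E_k}).
\end{equation}

We first linearize the iteration. Let $J$ be the Jacobian of $\Psi_1$ at $\bar z$. By its definition, $D=\|G\|^2$ for an analytic vector-valued map $G$ that vanishes on $\Z\times(\bar\lambda+N)$. Let $G_0$ be the derivative of $G$ at $\bar z$, and introduce the Hilbert norm
\[
\|(v,\ell)\|_*^2=\|v\|^2+\|\M(\bar Zv^\top)\|^2+\|\ell\|^2.
\]
The derivation of \eqref{identity} is equally valid with $\bar Z$ in place of $Z$ and $\|z-\bar z\|$ in place of $t$. Apply it and Lemma~\ref{lem:energy}(i) to $z=\bar z+\varepsilon x$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
\begin{equation}\label{linear}
\|Jx\|_*^2=\|x\|_*^2-\|G_0x\|^2,\qquad\|Jx-x\|^2\le\kappa\|G_0x\|^2.
\end{equation}
So $J$ is the identity on $\ker G_0$. Polarizing the first relation shows that the $*$-orthogonal complement of $\ker G_0$ is $J$-invariant. By \eqref{linear} and compactness of the unit sphere, $J$ has $*$-norm at most some $\theta<1$ on that complement.

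Let $x_k=z^k-\pi(z^k)$, and let $h_k$ be its $*$-distance to $\ker G_0$. Expand $\Psi_1$ and $G$ at the fixed point $\pi(z^k)$. By \eqref{tail}, their derivatives there differ from $J$ and $G_0$ by $O(\sqrt{E_k})$. Since $\pi(z^{k+1})-\pi(z^k)=O(t_k^2)$,
\[
x_{k+1}=Jx_k+O(t_k\sqrt{E_k}),\qquad G(z^k)=G_0x_k+O(t_k\sqrt{E_k}).
\]
Consequently
\begin{equation}\label{hrec}
h_{k+1}\le\theta h_k+O(t_k\sqrt{E_k}),\qquad D_k=O(h_k^2+E_kt_k^2).
\end{equation}
The first inequality implies $\sum_{j\ge k}h_j^2=O(h_k^2+\sum_{j\ge k}E_jt_j^2)$.

It remains to show that $h_k$ controls the whole error. We use the other side of Lemma~\ref{lem:energy}(ii), namely $E_j-E_{j+1}\le\frac32D_j+\kappa E_jt_j^2$. As $E_j\to0$, summation together with \eqref{hrec} and \eqref{tail} yields
\[
E_k\le\sum_{j\ge k}\big(\tfrac32D_j+\kappa E_jt_j^2\big)=O\Big(h_k^2+\sum_{j\ge k}E_jt_j^2\Big)=O(h_k^2)+o(1)E_k.
\]
Hence $E_k=O(h_k^2)$ for large $k$, and \eqref{hrec} becomes $h_{k+1}\le(\theta+o(1))h_k$. By \eqref{tail}, $\|z^k-\bar z\|=O(h_k)$. So $z^k$ converges linearly. The same holds for $U^{k+1}$, which is a smooth function of $z^k$.

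(iii) By (i), the limit has $Z\in\Z$, of rank $s<r$. By Lemma~\ref{lem:avoid}, it lies in $\W^*$ for almost every $z^0\in\mathcal O$. Now apply (ii). \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
(i) By Lemma~\ref{lem:avoid}, such a limit would give an optimal slack of norm at most $2\gamma<2\gamma^*$, a contradiction.

(ii) By (P), for almost every start every $V^k$ has rank $n$. By Lemma~\ref{lem:avoid}, $T=I-\bar S/\gamma$ has $\|T\|_2\le1$. Linear convergence and \eqref{update} give $V^{k+1}=(T^2+\Xi_k)V^k$ with $\sum\|\Xi_k\|_2<\infty$. Fix $k$ with $\exp(\sum_{j\ge k}\|\Xi_j\|_2)\le3/2$. Then for $j\ge k$,
\[
V^j=(T^{2(j-k)}+H_j)V^k,\qquad\|H_j\|_2\le\tfrac12.
\]
If $T^2\xi=\xi$ and $\|\xi\|=1$, then $\|\xi^\top V^j\|$ is at least half the $n$th singular value of $V^k$. So $\xi^\top Z\ne0$, and $\dim\ker(I-T^2)\le\rank Z$. On the other hand, $\range Z\subseteq\ker\bar S\subseteq\ker(I-T^2)$. These three spaces are therefore equal. In particular, $-1$ is not an eigenvalue of $T$, so $\bar S\prec2\gamma I$. \qed

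\subsection{Proof of Theorem~\ref{thm:single}}
The descent argument follows \cite[Lemma~1]{Han}. We give it under our hypotheses. For $\tau>\gamma^*$, the function
\[
F_\tau=f(UV^\top)+\tfrac\tau2\|U-V\|^2+\tfrac\tau2\|R\|^2
\]
is coercive. As $\tau\to\infty$, the compact sets $\Omega_\tau=\{F_\tau\le\beta+1/\tau\}$ decrease to the set of feasible pairs $(U,U)$ with $f(UU^\top)\le\beta$. Fix $\tau\ge1$ so large that LICQ holds at $U$ for all $(U,V)\in\Omega_\tau$. For $\gamma\ge\tau$ and $\rho\ge4\tau$, the inequality $\ip\lambda R+\frac{3\rho}8\|R\|^2+\frac2{3\rho}\|\lambda\|^2\ge0$ gives
\begin{equation}\label{lower}
\Lag_\rho(U,V,\lambda)+\tfrac2{3\rho}\|\lambda\|^2\ge F_\tau(U,V).
\end{equation}
In particular, $\|\lambda^0\|^2\le3\rho(\beta-\min F_\tau)$. For $k\ge1$, \eqref{update} gives
\begin{equation}\label{mult}
\A^*(\lambda^k)U^k=\gamma(U^k-V^k)-\nabla f(U^k(V^k)^\top)U^k.
\end{equation}
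By LICQ, the least-squares solution of this system is a smooth function of $(U^k,V^k)$ near $\Omega_\tau$. On $\Omega_\tau$ it is bounded by some $\kappa$ and is $\kappa$-Lipschitz, with $\kappa$ independent of $\rho$.

Let $L_k=\Lag_\rho(U^k,V^k,\lambda^k)$ and $\delta_k^2=\|U^{k+1}-U^k\|^2+\|V^{k+1}-V^k\|^2$. Strong convexity of the subproblems gives
\[
L_{k+1}\le L_k-\tfrac\gamma2\delta_k^2+\tfrac1\rho\|\lambda^{k+1}-\lambda^k\|^2.
\]
We claim that $L_k+\|\lambda^k\|^2/\rho\le\beta+1/\tau$ for all $k$ when $\rho$ is large. Suppose this holds up to $k$. A sweep does not increase $\Lag_\rho$, so \eqref{lower} places $(U^j,V^j)$ in $\Omega_\tau$ for $1\le j\le k+1$. Hence
\[
L_1\le\beta+\big(\|\lambda^1\|^2-2\ip{\lambda^1}{\lambda^0}\big)/\rho=\beta+O(\rho^{-1/2}).
\]
If $\rho\ge4\kappa^2/\gamma$, then also $L_{j+1}\le L_j-\frac\gamma4\delta_j^2$ for $1\le j\le k$. Thus $L_{k+1}+\|\lambda^{k+1}\|^2/\rho\le\beta+O(\rho^{-1/2})$, uniformly in $k$ and in the start. This proves the claim.

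The iterates are therefore bounded. For $k\ge1$ we have $\|\lambda^{k+1}-\lambda^k\|\le\kappa\delta_k$, which gives the first condition of (F2). The second follows from the optimality conditions of the sweep, the dual update, and local Lipschitz continuity of $\nabla\Lag_\rho$. So the iterates converge to a feasible triple $(U,V,\bar\lambda)$ satisfying \eqref{stat}, with $(U,V)\in\Omega_\tau$ and
\[
f(UV^\top)+\tfrac\gamma2\|U-V\|^2\le\beta+1/\tau.
\]
Thus $\gamma\|U-V\|=O(\sqrt\gamma)$, and \eqref{mult} gives $\|S(UV^\top,\bar\lambda)\|_2=O(\sqrt\gamma)$. These constants are independent of $\gamma$ and $\rho$. Choose $\gamma_0\ge\tau$ so that this norm is below $2\gamma$ for all $\gamma\ge\gamma_0$. Then \eqref{stat} forces $U=V$ and $SU=0$. Assumption~\ref{as:rank} gives $\rank U<r$. Lemma~\ref{lem:avoid} and Theorem~\ref{thm:local}(ii) complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:global}}
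Assumption~\ref{as:rank}, applied to $S^\circ$, gives $r>s$. Let $\mathcal O$ be the open set of Theorem~\ref{thm:local}.

\emph{Step 1: the limit of Phase I.} Let Phase~I run indefinitely. The function $L=\Lag_{\rho_1}(\cdot,\cdot,\lambda^0)$ is analytic and coercive. Each sweep decreases it by at least $\gamma/2$ times the squared step. After a sweep, $\nabla_VL=0$ and $\nabla_UL=O(\|V^+-V\|)$. By (F2), the sweeps converge to a critical point $(U,V)$. This point satisfies \eqref{stat} with $y=\lambda^0+\rho_1R(U,V)$.

As in \cite{LZT}, the Hessian $H$ of $L$ at the limit is positive semidefinite for almost every start. To see this, apply (P) to the map $\Phi(V,\lambda)=(V^+,\lambda)$ given by one sweep. Its Jacobian at $(0,\rho_1b)$ is nonsingular, as in the proof of Lemma~\ref{lem:avoid}. At the limit, the Jacobian is block triangular with $V$-block
\[
H_{VV}^{-1}H_{VU}H_{UU}^{-1}H_{UV},\qquad H_{UU},H_{VV}\succ0.
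\]
By the Schur complement criterion, this block has an eigenvalue above one unless $H\succeq0$.

Suppose $H\succeq0$. By \eqref{stat} and Assumption~\ref{as:rank}, both $P$ and $Q$ have rank less than $r$. Choose unit vectors $a\in\ker P$ and $a'\in\ker Q$, and let $\xi\in\R^n$. Replacing $P$ by $P+\varepsilon\xi a^\top$ changes $L$ by $\varepsilon^2\xi^\top S\xi+O(\varepsilon^4)$. Replacing $Q$ by $Q+\varepsilon\xi(a')^\top$ changes it by $\varepsilon^2\xi^\top(2\gamma I-S)\xi+O(\varepsilon^4)$. Hence, for almost every start,
\begin{equation}\label{box}
0\preceq S(UV^\top,y)\preceq2\gamma I.
\end{equation}

\emph{Step 2: the choice of $\bar\rho$.} Consider any triple $(U,V,y)$ that satisfies \eqref{stat}, \eqref{box} and $y=\lambda^0+\rho_1R(U,V)$ for some $\|\lambda^0\|\le1$. Lemma~\ref{lem:exact}(ii) gives
\[
\rho_1\Theta(U,V)+\ip{y-\lambda^\circ}{y-\lambda^0}\le0.
\]
So $y$ lies in the ball with diameter $[\lambda^0,\lambda^\circ]$, and both $\Theta$ and $R$ are $O(1/\rho_1)$, uniformly over these triples. By Lemma~\ref{lem:exact}(i), every sequence of such triples with $\rho_1\to\infty$ has a subsequence converging to some $(Z,Z,\bar\lambda)$ with $Z\in\Z$. Conditions \eqref{stat} and \eqref{box} pass to the limit, so $(Z,\bar\lambda)\in\W^*$. Since $\mathcal O$ is open and contains $\W^*$, there is $\bar\rho$ such that $(V,y)\in\mathcal O$ for all such triples with $\rho_1\ge\bar\rho$.

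\emph{Step 3: Phase II.} Fix $\rho_1\ge\bar\rho$. Phase~II starts from
\[
(V^K,\lambda^K)=\Psi_{\rho_1}\circ\Phi^{K-1}(V^0,\lambda^0).
\]
For almost every start, these points converge as $K\to\infty$ to $(V,y)\in\mathcal O$. So they lie in $\mathcal O$ for all $K\ge K_0$. By (P), the preimage under $\Psi_{\rho_1}\circ\Phi^{K-1}$ of the exceptional null set of Theorem~\ref{thm:local}(iii) is null. Discard the union of these preimages over $K$. For every remaining start and every $K\ge K_0$, Phase~II converges linearly to a point of $\W^*$. \qed

\end{document}
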